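# Fair Bayes-Optimal Risk Scales Under Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficiency requires a prediction to carry the same probability of success in every protected group. For binary decisions it conflicts with within-group fairness: the most accurate fair classifier can prefer less qualified members of a group to more qualified ones. We study risk scales with $K$ levels and prove that this conflict disappears at a finite $K$. Suppose that the group-wise score densities are smooth and positive, and that their $2/3$-powers are linearly independent. Once $K$ exceeds a polynomial bound, *every* Bayes-optimal scale under exact sufficiency is a group-wise thresholding rule, and every group uses every level. This holds for any number of groups, with no condition on base rates, for a family of losses that includes cross-entropy. We also determine the price of sufficiency. It is asymptotic to $\Gamma K^{-4}$, where $\Gamma$ is an explicit Fisher information integral, whereas discretization itself costs order $K^{-2}$. Two converses limit the main theorem: generically at most $K$ groups can be thresholded, and under squared loss its conclusion can fail for arbitrarily large $K$.

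## 1 Introduction

Algorithmic predictions in lending, medicine and criminal justice are often reported on a finite scale, such as a credit grade or a COMPAS decile. A standard fairness requirement for such a scale is sufficiency: each level should have the same rate of positive outcomes in every protected group [6, 14]. A second requirement is within-group fairness: of two members of one group, the more qualified should never receive the lower level. The rules meeting the second requirement are the group-wise thresholding rules (GWTRs).

Under demographic parity and equality of opportunity, fair Bayes-optimal classifiers are GWTRs [8, 18]. Zeng, Dobriban and Cheng [23] asked what happens under sufficiency-based measures. For binary decisions with equal positive predictive values, they showed that the optimal classifiers are GWTRs when the groups are similar enough, and may not be otherwise. Later work on full sufficiency is more pessimistic. Baumann, Hannák and Heitz [2] conclude that the optimal binary rule is unfair within all groups but one. These findings suggest that within-group unfairness is an intrinsic cost of sufficiency.

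We show that it can be removed by using more levels. With a continuum of levels there is nothing to prove, since the true conditional probability is itself sufficient. The finite case does not follow by continuity. A group has $K-1$ thresholds with which to match $K$ predictive values, so most choices of these values cannot be met by any GWTR. Moreover, the optimizer is free to randomize, to reverse rankings and to reserve levels for particular groups. We prove that under cross-entropy it eventually does none of these things.

Our contributions are the following.

- We prove that all fair Bayes-optimal scales under sufficiency are GWTRs once $K$ is polynomially large in the inverse of the smallest group proportion and in a condition number (Theorem 4.2).
- We find the price of sufficiency with its exact leading constant. The error bound is uniform in the number and sizes of the groups (Theorem 4.3). A simple post-processing algorithm attains this price (Proposition 5.1).
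- We show that, generically, at least as many levels as groups are necessary (Theorem 4.4). We also show that the main theorem is false for squared loss, the endpoint of our family of losses (Theorem 4.5).

## 2 Related Literature

### 2.1 Sufficiency-Based Measures

The closest works concern binary decisions. Besides [2, 23], Benger and Ligett [3] describe the feasible predictive values and the optimal sufficient classifier for finite-valued scores. Favier and Calders [10] study which fairness measures force within-group unfairness. Canetti et al. [5] show that thresholds may fail to equalize both predictive values, and they restore parity by allowing deferrals, on which no parity is required.

For coarsened scores, Corbett-Davies et al. [7] observe that binning typically destroys calibration within groups. Okati et al. [19] search for a common partition of a discrete score that is calibrated within groups, and note that none may exist. Toren [22] studies cut points with prescribed risks in a single population. Liu et al. [15] bound the violation of sufficiency in terms of excess risk, which yields approximate fairness.

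To our knowledge, neither the thresholding structure nor the sharp price of optimal scales under exact sufficiency was known. Nor do we know of an earlier general proof that a sufficient GWTR with all levels shared by three or more groups exists.

### 2.2 Quantization and Information Design

Without fairness, our problem is scalar quantization with a Bregman distortion. The centroid conditions and the $K^{-2}$ law are classical [13]; see Lyu, Suen and Zhang [16] for general convex objectives. Our spacing lemma uses the standard device of inserting and deleting code points [12].

We borrow three ideas from information design. We describe feasible predictions through the convex order [11]. Our multipliers are a finite version of the price functions of [9]. The mixing of two adjacent levels in Section 5 is bi-pooling [1]. The new feature is that several distributions must share the same centroids.

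## 3 Problem Formulation and Notations

Let $X$ be the usual feature, $A\in\mathcal A=\{1,\dots,m\}$ the protected feature and $Y\in\{0,1\}$ the label. Write $p_a=P(A=a)>0$, $p_{\min}=\min_ap_a$ and $\eta=P(Y=1\mid X,A)$.

**Definition 3.1 (Randomized scale).** A $K$-level scale $f$ is a measurable map from $(x,a)$ to distributions on $\{1,\dots,K\}$. Its prediction $\hat Y$ is drawn from $f(X,A)$ with independent randomness. Its predictive values are $s_j=P(Y=1\mid\hat Y=j)$. Unused levels receive arbitrary values, and levels are labelled so that $s_1\le\dots\le s_K$.

**Definition 3.2 (GWT scale).** A scale *thresholds group $a$* if there are $0=t_{a,0}\le\dots\le t_{a,K}=1$ such that, almost surely given $A=a$,
$$\hat Y=j\iff t_{a,j-1}<\eta\le t_{a,j}.$$
It is a GWTR if it thresholds every group.

**Definition 3.3 (Sufficiency).** A scale is sufficient if $P(Y=1\mid\hat Y=j,A=a)=s_j$ whenever $P(\hat Y=j,A=a)>0$.

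Thus sufficiency is predictive parity at every level. As in [2, 8], we consider scores with positive densities. The following condition is assumed throughout.

**Condition 3.4 (Smooth scores).** Given $A=a$, the score $\eta$ has a density $q_a$ on $[0,1]$ with $\|\log q_a\|_{C^3[0,1]}\le L$.

We put $q=\sum_ap_aq_a$, $\ell_a=(\log q_a)'$ and $\ell=(\log q)'$.

## 4 Fair Bayes-optimal Scales under Sufficiency

A scale serves decision makers with different costs. One with cost parameter $c$ accepts when $s_{\hat Y}>c$ and incurs the cost-sensitive risk
$$R_c(f)=c\,P(s_{\hat Y}>c,\,Y=0)+(1-c)\,P(s_{\hat Y}\le c,\,Y=1).$$
We aggregate these risks as
$$R(f)=\int_0^1R_c(f)\,\psi(c)\,dc,\qquad \psi(c)=\{c(1-c)\}^{-\kappa},\qquad 0\le\kappa<2 .$$
This is the symmetric Beta family of proper losses [4, 20]. The case $\kappa=1$ is cross-entropy. Up to constant factors, $\kappa=3/2$ is the boosting loss and $\kappa=0$ is squared loss.

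Let $R_\infty$ be the risk of reporting $\eta$ itself, and let $R_K$ be the least risk of a $K$-level scale. Let $R_K^{\rm fair}$ be the least risk of a sufficient $K$-level scale. A sufficient scale attaining it is *fair Bayes-optimal*. Set
$$\beta=\min(\kappa/2,\,1/3).$$
All constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $L$ and $\kappa$.

### 4.1 GWT Fair Bayes-Optimal Scales under Sufficiency

**Condition 4.1 (Independent groups).** The functions $q_1^{2/3},\dots,q_m^{2/3}$ are linearly independent. Equivalently,
$$\sigma:=\min_{\|u\|_1=1}\int_0^1\Big|\sum_au_aq_a(x)^{2/3}\Big|\,dx>0 .$$

This condition holds for any two distinct densities. It also holds for any number of distinct members of an exponential family $q_a\propto q_0e^{\vartheta_aT}$, because exponentials with distinct exponents are linearly independent. It does not require the base rates to be close.

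**Theorem 4.2 (Main result).** *Let $0<\kappa<2$ and suppose that Condition 4.1 holds. There is a constant $C=C(L,\kappa)$ such that, if*
$$K^{\beta}\ \ge\ \frac{C}{\sigma^2p_{\min}^3},\tag{1}$$
*then a fair Bayes-optimal $K$-level scale exists, and every such scale is a GWTR. Its $K$ predictive values are distinct, and every level has positive probability in every group.*

For cross-entropy, (1) asks for $K\gtrsim\sigma^{-6}p_{\min}^{-9}$.

Groups with identical densities may be merged before the theorem is applied. Indeed, merging preserves sufficiency, and a sufficient GWTR for the merged groups is sufficient for the original ones. In particular, for large $K$ the conclusion holds in every two-group problem satisfying Condition 3.4.

The proof gives each group and level a Lagrange multiplier. Within-group unfairness can be optimal only if two consecutive multipliers differ by a definite amount. We show that the multipliers of group $a$ consist of a small remainder plus an alternating sequence, whose group-dependent amplitude is proportional to $q_a^{-1/3}$. Optimality of the common predictive values then forces a linear combination of the functions $q_a^{2/3}$ to nearly vanish. By Condition 4.1, all the amplitudes are small.

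### 4.2 The Price of Sufficiency

Define
$$Z=\int_0^1(q\psi)^{1/3},\qquad J(x)=\sum_a\frac{p_aq_a(x)}{q(x)}\,\{\ell_a(x)-\ell(x)\}^2,\qquad \Gamma=\frac{Z^4}{288}\int_0^1\frac{J}{(q\psi)^{1/3}} .$$
Here $J(x)$ is the Fisher information of the family $P(A=\cdot\mid\eta=x)$ with respect to $x$. The classical cost of discretization is $R_K-R_\infty\sim Z^3/(24K^2)$. The next result does not need Condition 4.1.

**Theorem 4.3.** *Let $0\le\kappa<2$. For all $K\ge C(L,\kappa)$, a fair Bayes-optimal scale exists and*
$$R_K^{\rm fair}-R_K=\Gamma K^{-4}+O(K^{-4-\beta}).$$

For $\kappa>0$ this identifies the leading constant, while for $\kappa=0$ it gives only the bound $O(K^{-4})$. In either case, exact sufficiency costs asymptotically less than giving up one level, however many groups there are.

The proof also locates the optimal thresholds. Put
$$h(x)=\frac ZK\{q(x)\psi(x)\}^{-1/3},\qquad \delta_a(x)=\frac{h(x)^2}{12}\{\ell(x)-\ell_a(x)\}.\tag{2}$$
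The levels near $x$ have width about $h(x)$. For $\kappa>0$, group $a$ shifts the common thresholds by about $\delta_a(x)$, in the mean-square sense of (B.6) below.

### 4.3 Fair Bayes-optimal Scales Can Fail to be Thresholding Rules

Our first converse shows that the number of levels must grow with the number of groups. For $\vartheta\in\mathbb R^{m\times K}$, consider the perturbed densities
$$q_a^\vartheta(x)\propto q_a(x)\exp\Big(\sum_{i=1}^K\vartheta_{a,i}x^i\Big).$$

**Theorem 4.4.** *For Lebesgue-almost every $\vartheta$, every sufficient $K$-level scale for the densities $q_a^\vartheta$ thresholds at most $K$ groups. In particular, no sufficient GWTR exists when $K<m$.*

Our second converse shows that the assumption $\kappa>0$ cannot be dropped. Like the negative result of [23], it involves a small minority.

**Theorem 4.5.** *Let $\kappa=0$, $m=2$ and $\ell_1(0)\ne\ell_2(0)$. There is $c_1=c_1(L)>0$ such that the following holds when $p_2\le c_1\{\ell_1(0)-\ell_2(0)\}^2$. For every $K\ge p_2^{-2}$ with*
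$$(-1)^K\{\ell_1(0)-\ell_2(0)\}\{\ell_1(1)-\ell_2(1)\}\le0,$$
*no fair Bayes-optimal $K$-level scale is a GWTR.*

The sign condition holds for all even $K$ or for all odd $K$.

The two regimes differ at the ends of the scale. The outer thresholds $0$ and $1$ cannot shift, and under thresholding the resulting mismatch propagates through all levels. For $\kappa>0$ the extreme levels are narrow, so the mismatch is cheap to absorb. For $\kappa=0$ it can be cheaper to give up thresholding.

## 5 Two-Sided Sweeps: Post-processing for Exact Sufficiency

The upper bound in Theorem 4.3 is constructive. Let $\mu_a(l,r)$ be the mean of $q_a$ on $[l,r]$, and let $k=\lfloor K/2\rfloor$.

**Step 1.** Compute the predictive values $s_1<\dots<s_K$ of an unconstrained optimal scale. The remaining steps treat each group $a$ separately.

**Step 2.** Starting from $t_0^+=0$, solve $\mu_a(t^+_{j-1},t^+_j)=s_j$ successively for $t_1^+,\dots,t_{k+1}^+$. Starting from $t_K^-=1$, solve the same equations downwards for $t_{K-1}^-,\dots,t_k^-$. Each equation is monotone and can be solved by bisection.

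**Step 3.** Choose $i\in\{k,k+1\}$ with $t_i^-\le t_i^+$. Use the thresholds $t_j^+$ for $j<i$ and $t_j^-$ for $j>i$. Choose the remaining threshold $t\in[t_i^-,t_i^+]$ so that
$$\rho:=\int_t^{t_i^+}(x-s_i)\,q_a(x)\,dx=\int_{t_i^-}^t(s_{i+1}-x)\,q_a(x)\,dx.\tag{3}$$
Let $w,w'$ be the $q_a$-masses of cells $i$ and $i+1$, and let $\mu<\mu'$ be their means. For an individual in either cell, with probability
$$\pi=\frac{\rho\,(w+w')}{ww'(\mu'-\mu)},$$
redraw the level from $\{i,i+1\}$ with odds $w:w'$.

**Proposition 5.1.** *Let $0\le\kappa<2$ and $K\ge C(L,\kappa)$. The algorithm is well defined, and its output is exactly sufficient. Its risk is at most $R_K^{\rm fair}+O(K^{-4-\beta})$. It redraws the level of only an $O(K^{-2-\beta})$ fraction of each group.*

## 6 Summary and Discussion

For binary decisions, sufficiency can force within-group unfairness. We proved that for smooth scores and sufficiently fine scales, minimizing cross-entropy under exact sufficiency produces within-group fairness automatically, at an additional risk of order $K^{-4}$. Both the number of levels and the loss matter.

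Our results concern the population problem and do not include estimation error. Condition 3.4 excludes densities that vanish at an endpoint. The bound (1) is polynomial but large, and it gives no guarantee for a particular small scale such as deciles. Closing the gap between (1) and the necessary condition $K\ge m$ remains open, as does the necessity of Condition 4.1.

## A Additional Notations and Technical Lemmas

Except in the proof of Theorem 4.4, $K$ exceeds a large constant depending on $L$ and $\kappa$. Condition 3.4 gives $q_a\asymp q\asymp1$ and $\|\log q\|_{C^3}\lesssim1$.

Let $\phi''=\psi$. Since $\kappa<2$, the function $\phi$ extends continuously to $[0,1]$. Put
$$D(x,s)=\phi(x)-\phi(s)-\phi'(s)(x-s)=\int_x^s(u-x)\psi(u)\,du .$$
The expected loss of reporting $s$ when $\eta=x$ has $s$-derivative $(s-x)\psi(s)$. Hence
$$R(f)-R_\infty=\mathbb E\,D(\eta,s_{\hat Y})=\mathbb E\,\phi(\eta)-\mathbb E\,\phi(s_{\hat Y}).$$
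For any event $B$ with $\mu=\mathbb E[\eta\mid B]$, we also have
$$\mathbb E[D(\eta,s)\mid B]=\mathbb E[D(\eta,\mu)\mid B]+D(\mu,s).\tag{A.1}$$

### A.1 A finite-dimensional program

A *configuration* $(s,t)$ consists of values $0\le s_1\le\dots\le s_K\le1$ and, for each $a$, points $0=t_{a,0}\le\dots\le t_{a,K}=1$. Define
$$w_{a,j}=\int_{t_{a,j-1}}^{t_{a,j}}q_a,\qquad \rho_{a,j}=\sum_{i\le j}\int_{t_{a,i-1}}^{t_{a,i}}(s_i-x)\,q_a(x)\,dx,$$
$$\mathcal E(s,t)=\mathbb E\,\phi(\eta)-\sum_{a,j}p_aw_{a,j}\phi(s_j).$$
The configuration is *feasible* if $\rho_{a,j}\ge0$ and $\rho_{a,K}=0$ for all $a,j$. To a sufficient scale we attach its predictive values $s$ and the unique $t$ with $w_{a,j}=P(\hat Y=j\mid A=a)$.

**Lemma A.1.** *The configuration of a sufficient scale $f$ is feasible, and $\mathcal E=R(f)-R_\infty$. The scale is a GWTR if and only if all $\rho_{a,j}$ vanish. Conversely, every feasible configuration comes from a sufficient scale.*

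*Proof.* The formula for $\mathcal E$ is immediate. Given $A=a$, the events $\{\hat Y\le j\}$ and $\{\eta\le t_{a,j}\}$ have equal probability. Sufficiency therefore gives
$$\rho_{a,j}=\mathbb E\big[(\eta-t_{a,j})(\mathbf 1\{\hat Y\le j\}-\mathbf 1\{\eta\le t_{a,j}\})\mid A=a\big].$$
The integrand is nonnegative. It vanishes almost surely exactly when the two events coincide almost surely.

For the converse we use the following fact [21, Section 3.A]. Suppose two quantile functions satisfy $\int_0^uG^{-1}\ge\int_0^uF^{-1}$ for all $u$, with equality at $u=1$. Then there are $U\sim F$ and $V\sim G$ with $\mathbb E[U\mid V]=V$.

Take $F$ with density $q_a$, and let $G$ put mass $w_{a,j}$ at $s_j$. Feasibility gives the inequality at the points $u=w_{a,1}+\dots+w_{a,j}$, with equality at $u=1$. Between these points the left side is linear and the right side is convex, so the inequality holds everywhere. In group $a$, draw the level from the law of $V$ given $U=\eta$, splitting equal values in proportion to their masses. ∎

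The feasible set is compact and $\mathcal E$ is continuous. Hence a fair Bayes-optimal scale exists whenever a sufficient scale does. Merging all groups shows that an unconstrained optimum also exists.

For a finite set $S\subset(0,1)$, let $Q(S)=\mathbb E\min_{s\in S}D(\eta,s)$. By (A.1),
$$Q_K:=\min_{|S|\le K}Q(S)=R_K-R_\infty .$$
For $S=\{s_1<\dots<s_K\}$ and $1\le j<K$, put
$$g_j=s_{j+1}-s_j,\qquad\gamma_j=\int_{s_j}^{s_{j+1}}\psi,\qquad v_j=\frac1{\gamma_j}\int_{s_j}^{s_{j+1}}u\,\psi(u)\,du,$$
and set $v_0=0$, $v_K=1$. Then
$$D(x,s_j)-D(x,s_{j+1})=\gamma_j(x-v_j).\tag{A.2}$$
Thus $s_j$ is the best point of $S$ on $[v_{j-1},v_j]$. If $S$ minimizes $Q$, then (A.1) shows that $s_j$ is the $q$-mean of this interval.

Write $d_{a,j}=t_{a,j}-v_j$ and $G_{a,j}(d)=\int_0^du\,q_a(v_j+u)\,du\asymp d^2$. Every feasible configuration with values $S$ satisfies
$$\mathcal E(s,t)=Q(S)+\sum_ap_a\sum_{j<K}\gamma_j\{G_{a,j}(d_{a,j})+\rho_{a,j}\}.\tag{A.3}$$
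To see this, write $\phi(x)-\phi(s_j)=D(x,s_j)+\phi'(s_j)(x-s_j)$ on each cell. Summation by parts turns the linear terms into $\sum_j\gamma_j\rho_{a,j}$. By (A.2), the other terms sum to
$$\int_0^1D(x,s_K)\,q_a+\sum_{j<K}\gamma_j\int_0^{t_{a,j}}(x-v_j)\,q_a .$$
Comparing with the choice $t_{a,j}=v_j$ gives (A.3).

### A.2 Spacing of nearly optimal levels

Let $z(x)=\int_0^x(q\psi)^{1/3}$. Then
$$\min\{z(x),Z-z(x)\}\asymp\{x(1-x)\}^{1-\kappa/3}.\tag{A.4}$$
The *gaps* of $S$ are the intervals between consecutive points of $S\cup\{0,1\}$. Denote their $z$-lengths by $\Delta_0,\dots,\Delta_{|S|}$, and put $s_0=0$.

**Lemma A.2.** *There is $c_0>0$ such that, if $|S|\le K$ and $Q(S)\le Q_K+c_0K^{-3}$, then $|S|=K$ and*
$$\Delta_j\asymp1/K\quad(0\le j\le K),\qquad\sum_{j=0}^K(K\Delta_j/Z-1)^2\lesssim\log K .$$

*Proof.* We use two operations.

*Insertion.* Adding the $z$-midpoint $x_0$ of a gap of $z$-length $\Delta$ lowers $Q$ by $\gtrsim\Delta^3$. Indeed, let $M$ be the middle half of the gap in the coordinate $z$. By (A.4), $\psi\asymp\psi(x_0)$ on $M$, so $\psi(x_0)|M|^3\asymp\Delta^3$. For $x$ within a small constant multiple of $|M|$ from $x_0$, the old distortion is $\gtrsim\psi(x_0)|M|^2$. The new distortion is at most half of it.

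*Deletion.* If $1\le j<|S|$ and $s_{j+1}\le2/3$, delete $s_j$ and reassign its cell to $s_{j+1}$. This raises $Q$ by at most a constant times
$$\int_{s_j}^{s_{j+1}}\psi(u)(u-s_{j-1})^2\,du\ \lesssim\ \Delta_j(\Delta_{j-1}+\Delta_j)^2 .$$
Here we used $\psi(u)\lesssim\psi(x)$ for $x\le u\le2/3$. Symmetrically, if $s_j\ge1/3$, deleting $s_{j+1}$ costs $\lesssim\Delta_j(\Delta_j+\Delta_{j+1})^2$. One of the two cases applies to any interior gap of $z$-length $O(1/K)$.

The largest gap has $\Delta\ge Z/(K+1)$. For small $c_0$, insertion therefore shows that $|S|=K$. Some interior gap has $\Delta_{j-1}+\Delta_j+\Delta_{j+1}\lesssim1/K$. Deleting there and then inserting in the largest gap shows that $\max_j\Delta_j\lesssim1/K$. Repeating this exchange at an arbitrary interior gap gives $K^{-3}\lesssim\Delta_jK^{-2}$, again for small $c_0$.

Now consider the first gap. We know that $s_2^{3-\kappa}\asymp K^{-3}$. Deleting $s_1$ costs $\lesssim v_1D(0,s_2)\lesssim(v_1/s_2)K^{-3}$, so the same exchange gives $v_1\gtrsim s_2$. The $q$-mean $\mu$ of $[0,v_1]$ thus satisfies $\mu\asymp s_2$. If $s_1\le\mu/2$, moving $s_1$ to $\mu$ would gain $\gtrsim v_1D(\mu,\mu/2)\gtrsim K^{-3}$ by (A.1). This is impossible for small $c_0$. Hence $\Delta_0\gtrsim1/K$, and symmetrically $\Delta_K\gtrsim1/K$.

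Put $\varepsilon_j=1/\min(j,K+1-j)$. By (A.4), $q\psi$ varies by a factor $1+O(\varepsilon_j)$ on the interior gap $j$. That gap contributes $\Delta_j^3\{1+O(\varepsilon_j)\}/24$ to $Q$, and the end gaps contribute $O(K^{-3})$. Consequently
$$Q(S)=\frac1{24}\sum_{j=0}^K\Delta_j^3+O(K^{-3}\log K).$$
The same formula holds for the set whose gaps all have $z$-length $\bar\Delta=Z/(K+1)$. Comparing the two sets gives
$$\sum_j(\Delta_j-\bar\Delta)^2(\Delta_j+2\bar\Delta)=\sum_j(\Delta_j^3-\bar\Delta^3)\lesssim K^{-3}\log K,$$
which proves the last claim. ∎

We record some consequences for any $S$ as in Lemma A.2. Recall $h$ and $\delta_a$ from (2). For $1\le j\le K$, set
$$h_j=h(s_j),\qquad W_j=K^{-3}h_j^{-2},\qquad\zeta_j=\varepsilon_j+|K\Delta_{j-1}/Z-1|+|K\Delta_j/Z-1| .$$
Then $h_j\lesssim1/K\lesssim\varepsilon_j\le\zeta_j\lesssim1$. Moreover, $\sum_j\zeta_j^2\lesssim\log K$, and so $\sum_j\zeta_j\lesssim K^{2/3}$. With $\alpha=\kappa/(3-\kappa)$, (A.4) gives
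$$h_j\asymp K^{-1}(K\varepsilon_j)^{-\alpha}\asymp\varepsilon_js_j(1-s_j),\qquad\psi(s_j)h_j\asymp W_j,\qquad W_jh_j^4\lesssim K^{-5}.\tag{A.5}$$
In particular, neighbouring $h_j$ are comparable, and up to constants $h_j$ increases towards the middle index.

Let $N_a=K^{-1/2}+\|\ell_a-\ell\|_{C^2}\lesssim1$. On $[s_j,s_{j+1}]$, for $1\le j<K$, differentiation gives
$$|\psi^{(i)}|\lesssim\psi(s_j)(\varepsilon_j/h_j)^i,\qquad|\delta_a^{(i)}|\lesssim N_ah_j^2(\varepsilon_j/h_j)^i,\qquad i=0,1,2.\tag{A.6}$$
Write $[F]_j=F(s_{j+1})-F(s_j)$. Expanding $\psi$ about the midpoint of the gap yields
$$(v_j-s_j)-(s_{j+1}-v_j)=\tfrac16\,g_j\,[\log\psi]_j+O(h_j\varepsilon_j^2).\tag{A.7}$$
Since $z'=Z/(Kh)$, each of the following quantities, when defined, is $\asymp h_j$ and equals $h_j\{1+O(\zeta_j)\}$:
$$g_j,\qquad2(v_j-s_j),\qquad2(s_j-v_{j-1}),\qquad2(s_{j+1}-v_j),\qquad\gamma_j/\psi(s_j).\tag{A.8}$$

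Finally, $\Gamma K^{-4}=\frac12\int_0^1\psi\sum_ap_aq_a\delta_a^2$. Freezing $q_a\delta_a^2$ on the interior gap $j$ changes this integral by $O(K^{-5}\varepsilon_j)$, and the end gaps contribute $O(K^{-5})$. Thus
$$\frac12\sum_ap_a\sum_{j<K}\gamma_jq_a(s_j)\delta_a(s_j)^2=\Gamma K^{-4}+O(K^{-5}\log K).\tag{A.9}$$

### A.3 Conditional means

Let $\theta_a(x)=\int_0^xq_a^{2/3}$. This is the classical affine arc length of the integrated quantile curve of $q_a$. In this coordinate, conditional means are midpoints up to a fourth-order error.

**Lemma A.3.** *If $H=r-l$ and $\mu=\mu_a(l,r)$, then*
$$\mu=\frac{l+r}2+\frac{H^2}{12}\ell_a(\mu)+O(H^4),\qquad\theta_a(l)+\theta_a(r)=2\theta_a(\mu)+O(H^4).$$
*The first formula also holds for $q$ and $\ell$.*

*Proof.* Let $x_0=(l+r)/2$. By Taylor's theorem and symmetry,
$$\int_l^r(x-x_0)\,q_a=q_a'(x_0)H^3/12+O(H^5),\qquad\int_l^rq_a=q_a(x_0)H+O(H^3).$$
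This gives the first formula, since $\ell_a(\mu)-\ell_a(x_0)=O(H^2)$. As $\theta_a''=\frac23\ell_a\theta_a'$, both sides of the second formula equal $2\theta_a(x_0)+\theta_a'(x_0)\ell_a(x_0)H^2/6+O(H^4)$. ∎

## B Proofs of Theorem 4.3 and Proposition 5.1

**Lemma B.1.** *The algorithm of Section 5 is well defined, and $\pi\lesssim K^{-1-\beta}$. Its output $f$ is sufficient and satisfies*
$$R(f)-R_K=\Gamma K^{-4}+O(K^{-4-\beta}),\qquad R(f)-R_K\lesssim K^{-4}\sum_ap_aN_a .$$

*Proof.* Here $S$ minimizes $Q$. Put $H_j=v_j-v_{j-1}$ and $r_j=H_j/h_j=1+O(\zeta_j)$.

*Step 1: the optimal cells vary smoothly.* Since $s_j$ is the $q$-mean of its cell, Lemma A.3 gives
$$v_j-s_j=\frac{H_j}2-\frac{H_j^2}{12}\ell(s_j)+O(h_j^3),\qquad s_{j+1}-v_j=\frac{H_{j+1}}2+\frac{H_{j+1}^2}{12}\ell(s_j)+O(h_j^3).$$
Together with (A.7), this first shows that $H_j$ and $H_{j+1}$ equal $g_j\{1+O(\varepsilon_j)\}$. Substituting back gives
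$$H_{j+1}-H_j=-\tfrac13\,g_j\,[\log(q\psi)]_j+O(h_j\varepsilon_j^2).$$
Since $\log(h_{j+1}/h_j)=-\frac13[\log(q\psi)]_j$, we obtain $r_{j+1}-r_j=O(\varepsilon_j^2)$.

Fix $a$, and put $b_j=r_j^2\,\theta_a'(s_j)\delta_a(s_j)$ and $\hat u_j=(b_j+b_{j+1})/2$. Use (A.6), the bound on $r_{j+1}-r_j$, and $g_j-g_{j-1}=O(h_j\varepsilon_j)$. They show that the second differences of $b_j$ are $O(N_ah_j^2\varepsilon_j^2)$. Therefore
$$\hat u_{j-1}+\hat u_j=2b_j+O(N_ah_j^2\varepsilon_j^2),\qquad2\le j\le K-1.\tag{B.1}$$

*Step 2: the sweeps.* By Lemma A.3, $\mu_a(v_{j-1},v_j)=s_j-r_j^2\delta_a(s_j)+O(h_j^4)$, and so
$$\theta_a(v_{j-1})+\theta_a(v_j)=2\theta_a(s_j)-2b_j+O(h_j^4).$$
Suppose inductively that $|t_{j-1}^+-v_{j-1}|\le H_j/10$, where $j\le k+1$. Then $\mu_a(t^+_{j-1},\cdot)-s_j$ changes sign between $v_j-H_j/2$ and $v_j+H_j/2$, so $t_j^+$ exists in that interval. Put $u_j=\theta_a(t_j^+)-\theta_a(v_j)$. Lemma A.3 gives
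$$u_{j-1}+u_j=2b_j+O(h_j^4),\qquad u_0=0 .$$
Both $b_1$ and $\hat u_1$ are $O(N_ah_1^2)$. Subtracting (B.1) and iterating gives
$$|u_j-\hat u_j|\lesssim\sum_{i\le j}(N_ah_i^2\varepsilon_i^2+h_i^4)\lesssim N_a\min(h_j^2,\,K^{-2-\beta}).\tag{B.2}$$
In the last step we used $h_i\lesssim h_j$, the bound $N_a\ge K^{-1/2}$, and
$$\sum_ih_i^2\varepsilon_i^2\lesssim K^{-2-2\alpha}\sum_{n\le K}n^{2\alpha-2}\lesssim K^{-2-\beta}.$$
Now $|\hat u_j|\lesssim N_ah_j^2$ and $\hat u_j=\theta_a'(s_j)\delta_a(s_j)+O(h_j^2\zeta_j)$. Hence
$$|t_j^+-v_j|\lesssim N_ah_j^2,\qquad|t_j^+-v_j-\delta_a(s_j)|\lesssim h_j^2\zeta_j+K^{-2-\beta}.\tag{B.3}$$
The first bound closes the induction for large $K$. By symmetry, (B.2) and (B.3) hold for the downward sweep with the same $\hat u_j$. In particular, $|t_j^+-t_j^-|\lesssim N_aK^{-2-\beta}$ for $j\in\{k,k+1\}$.

*Step 3: joining the sweeps.* We have $\mu_a(t_k^+,t_{k+1}^+)=\mu_a(t_k^-,t_{k+1}^-)$, and $\mu_a$ is strictly increasing in both arguments. So an index $i$ with $t_i^-\le t_i^+$ exists. Both points lie in $(s_i,s_{i+1})$. The intermediate value theorem then gives a solution of (3), with $0\le\rho\lesssim N_aK^{-3-\beta}$.

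The resulting configuration has $\rho_{a,i}=\rho$ and $\rho_{a,j}=0$ for $j\ne i$. All its thresholds satisfy (B.3). Since $w$, $w'$ and $\mu'-\mu$ are of order $1/K$, we get $\pi\lesssim K^{-1-\beta}$. Redrawing preserves the two masses and moves first moment $\rho$ from level $i+1$ to level $i$. The two levels therefore have means $s_i$ and $s_{i+1}$, so $f$ is sufficient.

It remains to evaluate (A.3). By (B.3),
$$\gamma_jG_{a,j}(d_{a,j})=\tfrac12\gamma_jq_a(s_j)\delta_a(s_j)^2+O(K^{-5}\zeta_j+K^{-5-\beta}).$$
Also, $\gamma_jG_{a,j}(d_{a,j})\lesssim N_aK^{-5}$ and $\gamma_i\rho\lesssim N_aK^{-4-\beta}$. Summing and using (A.9) proves both estimates. ∎

In particular, a fair Bayes-optimal scale exists, and $R_K^{\rm fair}-R_K\lesssim K^{-4}$. The set $S$ of its used predictive values satisfies $Q(S)\le R_K^{\rm fair}-R_\infty$. Thus Lemma A.2 applies, and $|S|=K$. For its configuration, put
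$$e_{a,j}=d_{a,j}-\delta_a(s_j),\qquad1\le j<K .$$

**Lemma B.2.** *There is $c_2>0$ such that every fair Bayes-optimal scale satisfies*
$$R_K^{\rm fair}-R_K\ \ge\ \Gamma K^{-4}+c_2\sum_ap_a\sum_{j<K}\gamma_je_{a,j}^2-O(K^{-13/3}).$$

*Proof.* From (A.3) and $Q(S)\ge Q_K$,
$$\sum_ap_a\sum_{j<K}W_j(d_{a,j}^2+\rho_{a,j})\lesssim K^{-4}.\tag{B.4}$$
Let $y_j=\int_{v_{j-1}}^{v_j}(x-s_j)\,q$. Expanding $q_a/q$ at $s_j$ and using (A.8) gives
$$\int_{v_{j-1}}^{v_j}(x-s_j)\,q_a=\frac{q_a(s_j)}{q(s_j)}\,y_j-q_a(s_j)h_j\delta_a(s_j)+O(h_j^3\zeta_j).$$
Now move the endpoints to $t_{a,j-1}$ and $t_{a,j}$. The integrand is Lipschitz, so for displacements of any size,
$$\begin{aligned}\rho_{a,j-1}-\rho_{a,j}={}&\frac{q_a(s_j)}{q(s_j)}\,y_j+q_a(s_j)h_j\Big\{\frac{d_{a,j-1}+d_{a,j}}2-\delta_a(s_j)\Big\}\\&+O\big(h_j^3\zeta_j+h_j\zeta_j(|d_{a,j-1}|+|d_{a,j}|)+d_{a,j-1}^2+d_{a,j}^2\big).\end{aligned}$$
Multiply by $p_a\psi(s_j)\delta_a(s_j)=O(p_aW_jh_j)$, and sum over $a$ and $1\le j\le K$. The terms behave as follows.

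- The terms with $y_j$ cancel, because $\sum_ap_aq_a\delta_a\equiv0$.
- The terms with $\rho$ and $d^2$ total $O(K^{-5})$, by (B.4).
- The terms $h_j^3\zeta_j$ total $O(K^{-5}\sum_j\zeta_j)=O(K^{-13/3})$.
- The terms $h_j\zeta_j|d|$ total $O\big(K^{-2}(K^{-5}\sum_j\zeta_j^2)^{1/2}\big)=O(K^{-13/3})$, by Cauchy–Schwarz and (B.4).

In the remaining sum, the coefficient of $p_ad_{a,j}$ is $\gamma_jq_a(s_j)\delta_a(s_j)+O(W_jh_j^2\zeta_j)$. In the terms containing $\delta_a^2$, we replace $\psi(s_j)h_j$ by $\gamma_j$ and drop $j=K$. All these errors are of the kinds just bounded. Hence
$$\sum_ap_a\sum_{j<K}\gamma_jq_a(s_j)\delta_a(s_j)\,e_{a,j}=O(K^{-13/3}).\tag{B.5}$$

Write $G=G_{a,j}$ and $\delta=\delta_a(s_j)$. For every admissible $d\ne\delta$,
$$\frac{G'(d)-G'(\delta)}{d-\delta}\ge\min q_a-O(|\delta|)\gtrsim1 .$$
Thus $G(d)\ge G(\delta)+G'(\delta)(d-\delta)+c_2(d-\delta)^2$. Moreover, $G(\delta)=\frac12q_a(s_j)\delta^2+O(h_j^5)$ and $G'(\delta)=q_a(s_j)\delta+O(h_j^3)$. Insert these into (A.3), where the new errors total $O(K^{-5})$ by (B.4). Then (A.9), (B.5), $\rho_{a,j}\ge0$ and $Q(S)\ge Q_K$ give the claim. ∎

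Since $\beta\le1/3$, Lemmas B.1 and B.2 prove Theorem 4.3 and Proposition 5.1. They also show that every fair Bayes-optimal scale satisfies
$$\sum_ap_a\sum_{j<K}(e_{a,j}/h_j)^2\lesssim K^{-1-\beta}.\tag{B.6}$$

## C Proof of Theorem 4.2

Take any fair Bayes-optimal scale, with configuration $(s,t)$. Put
$$\xi=(K^{-\beta}/p_{\min})^{1/2}\ge K^{-1/6}.$$
Assumption (1) says that $\xi\le C^{-1/2}\sigma p_{\min}$. Jensen's inequality gives $\sigma\le1$. Thus a large $C$ makes $\xi$ small and $K$ large. By (B.6) and Cauchy–Schwarz, for every $a$,
$$\sum_{j<K}|e_{a,j}|/h_j\lesssim\xi,\qquad\text{and so}\qquad|d_{a,j}|\lesssim\xi h_j.\tag{C.1}$$
It follows that $s_j<t_{a,j}<s_{j+1}$ for $1\le j<K$, and
$$w_{a,j}=q_a(s_j)(v_j-v_{j-1})\{1+O(\xi)\}>0.\tag{C.2}$$
So every group uses every level. By Lemma A.1, it remains to prove that all $\rho_{a,j}$ vanish.

**Step 1: optimality conditions.** By Lemma A.1, $(s,t)$ minimizes $\mathcal E$ over feasible configurations. All the ordering constraints are strict, and $\mathcal E$ and $\rho_{a,j}$ are continuously differentiable nearby.

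The Fritz John conditions [17] therefore give multipliers $\nu_0\ge0$, $\nu_{a,j}\ge0$ for $j<K$, and $\nu_{a,K}\in\mathbb R$, not all zero. They satisfy $\nu_{a,j}\rho_{a,j}=0$, and the function
$$\nu_0\mathcal E-\sum_{a,j}p_a\nu_{a,j}\rho_{a,j}=\sum_{a,j}p_a\int_{t_{a,j-1}}^{t_{a,j}}\Big[\nu_0\{\phi(x)-\phi(s_j)\}+(x-s_j)\sum_{i\ge j}\nu_{a,i}\Big]q_a(x)\,dx$$
is stationary at $(s,t)$. Set $\lambda_{a,j}=\nu_0\phi'(s_j)+\sum_{i\ge j}\nu_{a,i}$, so that
$$\nu_{a,j}=\nu_0\gamma_j+\lambda_{a,j}-\lambda_{a,j+1},\qquad j<K.\tag{C.3}$$
Differentiating in $s_j$ gives
$$\sum_ap_aw_{a,j}\lambda_{a,j}=0.\tag{C.4}$$
Differentiating in $t_{a,j}$ and using (A.2) gives
$$\lambda_{a,j}(t_{a,j}-s_j)+\lambda_{a,j+1}(s_{j+1}-t_{a,j})=-\nu_0\gamma_jd_{a,j}.\tag{C.5}$$

Suppose that $\nu_0=0$. By (C.5), each sequence $(\lambda_{a,j})_j$ is either zero or strictly alternating in sign. By (C.3), it is nonincreasing. As $K\ge3$, it must be zero, and then all multipliers vanish. This is a contradiction, so we may take $\nu_0=1$.

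We will show that $|\lambda_{a,j}|$ is much smaller than $\gamma_j$. By (C.3), this makes every $\nu_{a,j}$ with $j<K$ positive.

**Step 2: the homogeneous recursion.** Put
$$r_{a,j}=\frac{t_{a,j}-s_j}{s_{j+1}-t_{a,j}},\qquad r_j^0=\frac{v_j-s_j}{s_{j+1}-v_j}.$$
By (A.7), $\log r_j^0=\frac13[\log\psi]_j+O(\varepsilon_j^2)$. Since $\sum_j\varepsilon_j^2\lesssim1$,
$$\Pi_j:=q(s_j)^{1/3}\psi(s_1)^{1/3}\prod_{i<j}r_i^0\ \asymp\ \psi(s_j)^{1/3}\ \asymp\ \frac1{Kh_j}.$$
By (A.8), (C.1) and the definition of $\delta_a$,
$$\begin{aligned}\log\frac{r_{a,j}}{r_j^0}&=\frac{4\delta_a(s_j)}{h_j}+O\Big(h_j\zeta_j+\frac{|e_{a,j}|}{h_j}\Big)\\&=\frac13\Big[\log\frac q{q_a}\Big]_j+O\Big(h_j\zeta_j+\frac{|e_{a,j}|}{h_j}\Big).\end{aligned}$$
The errors sum to $O(K^{-1/3}+\xi)=O(\xi)$. Therefore, uniformly in $a$ and $j$,
$$\Pi_{a,j}:=q_a(s_1)^{-1/3}\,\Pi_1\prod_{i<j}r_{a,i}=q_a(s_j)^{-1/3}\,\Pi_j\,\{1+O(\xi)\}.\tag{C.6}$$

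**Step 3: the forcing term.** Define $u_{a,j}$ by $\lambda_{a,j}=(-1)^j\,\Pi_{a,j}u_{a,j}/K$. Then (C.5) becomes
$$u_{a,j+1}-u_{a,j}=(-1)^jM_{a,j}\{\delta_a(s_j)+e_{a,j}\},\qquad M_{a,j}=\frac{K\gamma_j}{(s_{j+1}-t_{a,j})\,\Pi_{a,j+1}}\asymp\frac1{Kh_j^2}.$$
We sum this recursion outwards from the middle index $k=\lfloor K/2\rfloor$, treating its two parts separately.

For the first part, $|M_{a,j}\delta_a(s_j)|\lesssim1/K$. By (A.8),
$$\frac{M_{a,j+1}}{M_{a,j}}=\frac{\gamma_{j+1}}{\gamma_j}\cdot\frac{s_{j+1}-t_{a,j}}{t_{a,j+1}-s_{j+1}}=1+O\Big(\zeta_j+\zeta_{j+1}+\frac{|e_{a,j}|}{h_j}+\frac{|e_{a,j+1}|}{h_{j+1}}\Big).$$
Also $[\delta_a]_j=O(h_j^2\varepsilon_j)$, by (A.6). Hence the sequence $M_{a,j}\delta_a(s_j)$ has total variation $O(K^{-1/3})$. An alternating sum over consecutive indices is bounded by the largest absolute term plus the total variation. So this part contributes $O(K^{-1/3})=O(\xi)$.

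For the second part, $h_i\gtrsim h_j$ whenever $i$ lies between $j$ and $k$. By (C.1), the sum of $M_{a,i}|e_{a,i}|$ over such $i$ is $O(\xi/(Kh_j))$. Write $u_a=u_{a,k}$. Since $Kh_j\lesssim1$, the two parts together give
$$|u_{a,j}-u_a|\lesssim\frac{\xi}{Kh_j}.\tag{C.7}$$

**Step 4: linear independence.** Let $F=\sum_ap_au_aq_a^{2/3}$ and $U=\sum_ap_a|u_a|$. Substitute (C.2) and (C.6) into (C.4), and cancel the factors that do not depend on $a$. This gives
$$\sum_ap_aq_a(s_j)^{2/3}\{1+O(\xi)\}\,u_{a,j}=0 .$$
By (C.7), it follows that $|F(s_j)|\lesssim\xi U+\xi/(Kh_j)$. The function $F$ has Lipschitz constant $O(U)$, and $v_j-v_{j-1}\asymp h_j$. Condition 4.1 now yields
$$\sigma U\le\int_0^1|F|\le\sum_{j=1}^K(v_j-v_{j-1})\{|F(s_j)|+O(U/K)\}\lesssim\xi U+\xi .$$
As $\xi/\sigma\le C^{-1/2}$, the term $\xi U$ can be absorbed on the left. Thus $U\lesssim\xi/\sigma$, and so $|u_a|\lesssim\xi/(\sigma p_{\min})$.

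**Step 5: conclusion.** Combining the last bound with (C.7),
$$|\lambda_{a,j}|\asymp\frac{|u_{a,j}|}{K^2h_j}=W_j\cdot Kh_j|u_{a,j}|\lesssim W_j\,\frac{\xi}{\sigma p_{\min}}\le C^{-1/2}\,W_j .$$
We have $\gamma_j\asymp W_j\asymp W_{j+1}$. For $C$ large enough, (C.3) therefore gives $\nu_{a,j}\ge\gamma_j/2>0$ for all $a$ and all $j<K$. Complementary slackness forces $\rho_{a,j}=0$. By Lemma A.1, the scale is a GWTR. ∎

## D Proof of Theorem 4.4

We may assume $m>K$. Fix a set $\mathcal B$ of $K+1$ groups. For each $a\in\mathcal B$, fix a nonempty set $T_a\subset\{1,\dots,K\}$ of used levels.

Suppose that a sufficient scale thresholds group $a$ using exactly these levels. Then $|T_a|-1$ distinct interior cut points divide $[0,1]$ into intervals $I_{a,j}$ with
$$F_{a,j}:=\int_{I_{a,j}}(x-s_j)\,q_a(x)\exp\Big(\sum_{i=1}^K\vartheta_{a,i}x^i\Big)dx=0,\qquad j\in T_a .$$
We claim that at any solution, the gradients of these functions with respect to $\vartheta_a$ and the cut points of group $a$ are linearly independent.

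Suppose that a combination with coefficients $\lambda_j$, not all zero, vanishes. Set $\Lambda(x)=\lambda_j(x-s_j)$ on $I_{a,j}$. The derivatives in the cut points say that $\Lambda$ is continuous. Each $s_j$ is interior to $I_{a,j}$, so all $\lambda_j$ are nonzero and $\Lambda$ changes sign exactly at the points $s_j$.

The derivatives in $\vartheta_a$, together with the equations themselves, give $\int\Lambda Pq_a^\vartheta=0$ for every polynomial $P$ of degree at most $K$. For $P=\prod_{j\in T_a}(x-s_j)$, the integrand has constant sign and is not identically zero. This contradiction proves the claim.

Different groups have disjoint cut-point and $\vartheta$ variables, so the joint system has full rank. Its solutions in $s\in\mathbb R^K$, the cut points and $\vartheta$ form a $C^1$ manifold of dimension
$$K+\sum_{a\in\mathcal B}(|T_a|-1)+mK-\sum_{a\in\mathcal B}|T_a|=mK-1 .$$
The projection of this manifold to $\vartheta\in\mathbb R^{mK}$ is Lebesgue-null. A finite union over $\mathcal B$ and $(T_a)$ completes the proof. ∎

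## E Proof of Theorem 4.5

Here $h_j\asymp1/K$, $\gamma_j=g_j$, and $v_j$ is the midpoint of $[s_j,s_{j+1}]$. For small $c_1$, we have $p_2\le1/2$, and $K$ is large.

Since $q=q_1\{1+p_2(q_2/q_1-1)\}$, we have $\|\ell-\ell_1\|_{C^2}\lesssim p_2$. With $K\ge p_2^{-2}$, Lemma B.1 gives $R_K^{\rm fair}-R_K\lesssim p_2K^{-4}$. By (A.3), every fair Bayes-optimal scale therefore satisfies
$$\sum_jd_{1,j}^2\lesssim p_2K^{-3},\qquad\sum_jd_{2,j}^2\lesssim K^{-3}.\tag{E.1}$$
In particular, all cells in both groups have length $\asymp1/K$.

Suppose that such a scale is a GWTR, so that cell $j$ has mean $s_j$ in both groups. Put $\tau_j=t_{1,j}$, $H_j=\tau_j-\tau_{j-1}$ and $\chi=q_2^{2/3}(\ell_2-\ell_1)/6$. Lemma A.3 gives
$$\theta_2(\tau_{j-1})+\theta_2(\tau_j)=2\theta_2(s_j)+\chi(s_j)H_j^2+O(K^{-4}),$$
$$\theta_2(t_{2,j-1})+\theta_2(t_{2,j})=2\theta_2(s_j)+O(K^{-4}).$$
Subtract these equations and take the alternating sum over $j$. The left side telescopes to zero, because both partitions start at $0$ and end at $1$. Hence
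$$\sum_{j=1}^K(-1)^j\chi(s_j)H_j^2=O(K^{-3}).\tag{E.2}$$

Let $x_j=s_j-\tau_{j-1}$ and $y_j=\tau_j-s_j$. By Lemma A.3, $x_j-y_j=O(K^{-2})$. Since $\|\chi\|_{C^2}\lesssim1$, Taylor's theorem gives
$$\tfrac12\chi(s_j)H_j^2=\chi(\tau_{j-1})\,x_j^2+\chi(\tau_j)\,y_j^2+O(K^{-4}).$$
Moreover, $y_j^2-x_{j+1}^2=2g_jd_{1,j}$. Substituting into (E.2), and using (E.1) with Cauchy–Schwarz, we obtain
$$\big|\chi(0)s_1^2-(-1)^K\chi(1)(1-s_K)^2\big|\lesssim\frac1K\sum_j|d_{1,j}|+K^{-3}\lesssim\sqrt{p_2}\,K^{-2}.$$

By the sign condition, the two terms on the left cannot cancel. Lemma A.2 gives $s_1\gtrsim1/K$, so $|\ell_1(0)-\ell_2(0)|\lesssim\sqrt{p_2}$. This contradicts the assumption on $p_2$ when $c_1$ is small enough. ∎
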